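# One Round Less, Twice the Bits: Tight Bounds for Elementwise Associative Allreduce Without a Global Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Global-QSGD makes quantized gradients summable by first agreeing on a global norm. We determine the cost of skipping this round, for elementwise schemes in which all $n$ workers run the same encoder and the reduce function is associative and commutative. Suppose the mean must be recovered with root-mean-square error $2^{-q}$ times the largest input magnitude, where $q=\Theta(\log n)$. Suppose also that the inputs span $R$ binary orders of magnitude, where $\log n\ll R\le n^{o(1)}$. We prove that the least possible message width is
$$(1+o(1))\min_{K\in\{1,2,\dots\}}(K+1)\left(m+\frac qK\right)\ \text{bits}.$$
Here $m=\log n$ for deterministic schemes, and $m=\min\{q,\frac12\log n\}$ for schemes with private and shared randomness. The deterministic bound shows that the binned accumulator of Demmel and Nguyen is optimal to leading order. The randomized bound is attained by an accumulator with centered digits and modular counters. In this model, matching the error bound of Global-QSGD's linear dithering with $s\le\sqrt n/2$ levels in one round takes asymptotically twice its width.

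## 1 Introduction

Data-parallel training averages the workers' gradients at every step, usually with Allreduce. Quantization [2] shortens the messages, but quantized values can be added directly only if they refer to a common scale.

Global-QSGD, due to Xin, Canini, Richtárik and Horváth [1], obtains this scale from a preliminary Allreduce. In its linear-dithering form, each worker then rounds its coordinates at random to integers in $[-s,s]$. The second Allreduce is integer addition on $\log(2ns+1)$ bits, so its result does not depend on the reduction order. Each coordinate of the mean has root-mean-square error at most $1/(2s\sqrt n)$ times the largest gradient entry.

The preliminary round is a synchronization point, and one would like to remove it. Floating-point addition needs no such round, but it is not associative. Reproducible accumulators [8, 9] are associative and need no such round, but they are wide. We ask how narrow an associative one-round format can be.

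We answer this for elementwise schemes with a common encoder, inverse-polynomial error and a wide input range (§4.1). Our contributions in this setting are as follows.

- We construct **centered bins**, a randomized accumulator that needs only about $\frac12\log n$ carry bits per bin, or fewer at low accuracy (Theorem 2).
- We prove a matching lower bound for arbitrary associative and commutative reduce functions. It allows private and shared randomness and assumes only a mean-square guarantee (Theorem 3).
- We prove that ordinary binned accumulation is optimal to leading order among deterministic schemes (Theorem 3).
- We deduce that removing the norm round from linear dithering asymptotically doubles the width for every $s\le\sqrt n/2$ (Corollary 9).

## 2 Related Work

**Table 1.** Leading-order width per coordinate at relative error $n^{-1/2}$, in the regime of §4.1.

| Method | No norm round | Deterministic | Width | Matching lower bound |
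|---|---|---|---|---|
| Global-QSGD, linear dithering [1] | ✗ | ✗ | $\log n$ | not studied here |
| Binned accumulation [8, 9] | ✓ | ✓ | $3\log n$ | this paper |
| Centered bins | ✓ | ✗ | $2\log n$ | this paper |

Allreduce-compatible quantizers handle the scale in three ways. SwitchML [3], THC [4] and Global-QSGD exchange it in advance. IntSGD [5] predicts it from earlier iterations. Multi-hop methods such as DynamiQ [6] requantize partial sums, which gives up associativity.

Reproducible summation faces the same choice. Demmel and Nguyen first rounded the summands relative to a precomputed maximum [7], and later removed that pass by keeping a few exponent bins [8]; see also [9, 10]. Our construction uses their rule for merging bins and changes the digits and counters. Those works minimize the number of passes. We know of no earlier lower bound that accounts for the size of their accumulators.

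Our model is the associative case of the unordered distributed model of Feldman et al. [11]. Lower bounds for distributed mean estimation [12] and approximate counting [13, 14] concern inputs whose scale is known, so they do not capture the cost studied here.

The lower bound builds on two known ideas. Extracting a lattice from colliding memory states comes from Ganguly [15] and Li, Nguyen and Woodruff [16]. Using entropy to bound the effect of one step of a random walk is standard [17, 18]. We use that bound to replace independent steps by copies of one step, in the spirit of inverse Littlewood–Offord theory [19]. The new part is the analysis of how the lattice changes as the largest input grows.

## 3 Centered Bins Overview

The scheme divides the exponent range into bins of $W$ bits and keeps $K+1$ consecutive bins.

**Step 1: Quantization.** Each worker rounds its input at random on a sequence of nested grids. Its digits are the differences between consecutive roundings. It sends the index of its top bin and $K+1$ digits.

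**Step 2: Aggregation.** The reduce function keeps the larger top index, discards bins that fall outside the new window, and adds the remaining digits modulo a fixed integer.

**Step 3: Decoding.** The receiver lifts each counter to its representative nearest zero. The digits are nearly centered, so their sums are small and the lift is almost always correct. The differences then telescope to the sum on the finest retained grid.

**Optional: Bias correction.** Inputs far below the maximum are rounded to zero. One randomly chosen worker supplies an unbiased estimate of their total.

## 4 One-Round Schemes

### 4.1 Formulation

Logarithms are to base two. The inputs lie in $\mathcal X_R=\{0\}\cup\{x\in\mathbb R:1\le|x|\le2^R\}$. We write $\bar x=\frac1n\sum_i x_i$ and $X=\max_i|x_i|$.

**Definition 1 (One-round scheme).** A one-round scheme consists of a finite set $\mathcal S$, an associative and commutative operation $\oplus$ on $\mathcal S$, an encoder $\phi:\mathcal X_R\to\mathcal S$ used by all workers, and a decoder $\psi:\mathcal S\to\mathbb R$. Its output is
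$$\hat x=\psi\big(\phi(x_1)\oplus\dots\oplus\phi(x_n)\big).$$
In a *randomized* scheme, these objects may depend on a shared random seed, and each worker may use independent private coins in $\phi$. The *width* $B$ is the maximum of $\log|\mathcal S|$ over seeds. The scheme is *$\varepsilon$-accurate* if
$$\mathbb E(\hat x-\bar x)^2\le\varepsilon^2X^2\qquad\text{for all }x_1,\dots,x_n\in\mathcal X_R .$$

A scheme may depend on $n$, $\varepsilon$ and $R$. Throughout, $q=\log(1/\varepsilon)$, and we work in the regime
$$n\to\infty,\qquad q=\Theta(\log n),\qquad R/\log n\to\infty,\qquad \log R=o(\log n).\tag{1}$$
Define
$$m=\begin{cases}\log n&\text{for deterministic schemes},\\ \min\{q,\tfrac12\log n\}&\text{for randomized schemes},\end{cases}\qquad \Phi=\min_{K\in\{1,2,\dots\}}(K+1)\Big(m+\frac qK\Big).$$
Since $\Phi\le2(q+m)$, the minimizing $K$ is bounded under (1).

### 4.2 Centered and Truncated Digits

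Take the minimizing $K$, and put
$$W=\lceil(q+3)/K\rceil,\qquad \varepsilon_0=2^{-KW}\le\varepsilon/8,\qquad \tau_j=2^{jW}\quad(j\in\mathbb Z).$$
The top index of $x\ne0$ is $J(x)=\max\{j:\tau_j\le|x|\}$. We use two choices of grid step $\Delta_j$, rounding map $\rho_j$ and modulus $\kappa$.

- *Centered digits (randomized).* Let $H=\min\{\sqrt n,1/\varepsilon_0\}$ and $\Delta_j=n\tau_j/H$. If $|x|<\tau_j$, set $\rho_j(x)=0$. Otherwise round $x$ without bias to one of the two adjacent multiples of $\Delta_j$. Let $\kappa=2\lceil2(q^2+1)H2^W\rceil+1$.
- *Truncated digits (deterministic).* Let $\Delta_j=\tau_j$, let $\rho_j$ truncate toward zero to a multiple of $\Delta_j$, and let $\kappa=2n2^W+1$. This is an integer version of the design in [8].

In both cases the digit
$$\delta_j(x)=\frac{\rho_j(x)-\rho_{j+1}(x)}{\Delta_j}$$
is an integer, and it vanishes for $j>J(x)$.

### 4.3 Reduce Function

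A message is a tuple $(J;C_{J-K},\dots,C_J)$ with counters in $\mathbb Z/\kappa\mathbb Z$. A nonzero input is encoded by $J=J(x)$ and $C_j=\delta_j(x)$. Zero is encoded by an identity element.

To merge two tuples, take the larger index $J$ and add the counters with indices in $[J-K,J]$. A counter above an operand's own top index is read as zero. This operation is associative and commutative. The decoder lifts each counter to $(-\kappa/2,\kappa/2)$ and returns $\frac1n\sum_j\Delta_jC_j$.

For the bias correction, each worker volunteers with probability $1/n$. A volunteer attaches $J(x)$ and an unbiased rounding $\tilde x$ of $x$ to an adjacent signed power of two [20]. A volunteer holding zero attaches $\tilde x=0$. Merging two attachments gives an absorbing collision symbol, which preserves associativity. If there is exactly one volunteer and its index is below $J-K$, the decoder adds $\tilde x/\pi$, where $\pi=(1-1/n)^{n-1}\ge1/e$.

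## 5 Variance Analysis

All proofs are in Appendix A. The following estimate controls both the output error and the size of the counters.

**Lemma 1.** For centered digits, $E_j=\sum_i(\rho_j(x_i)-x_i)$ satisfies
$$|\mathbb EE_j|\le n\tau_j,\qquad \operatorname{Var}E_j\le n^2\max\{\tau_j,\varepsilon_0X\}^2 .$$

**Theorem 2 (Upper bound).** Under (1) and for large $n$, both schemes of §4 are $\varepsilon$-accurate and have width at most $\Phi+O(\log q+\log R)=(1+o(1))\Phi$, each with its own value of $m$. With the bias correction, the randomized scheme also satisfies $|\mathbb E\hat x-\bar x|\le e^{-\Omega(q^2)}X$.

## 6 Width Analysis

**Theorem 3 (Lower bound).** Under (1), every $\varepsilon$-accurate one-round scheme has width at least $(1-o(1))\Phi$. Here $m=\log n$ if the scheme is deterministic, and $m=\min\{q,\frac12\log n\}$ if it is randomized.

The idea is as follows. As the maximum grows, a narrow scheme must discard information about small inputs. Associativity forces it to discard a whole direction of a lattice at once, and each stored direction costs about $m$ bits. A scheme with $K+1$ directions can discard only rarely, so at some point it holds about $q/K$ bits that it no longer needs.

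### 6.1 Repeating a Random Message

We want to add many copies of the same encoded value. Independent workers may almost never produce such a sum, so the accuracy guarantee does not directly cover it. The next lemma shows that a large independent background hides the repetition. We write $ky$ for the sum of $k$ copies of $y$, and omit empty sums.

**Lemma 4.** Let $|\mathcal S|\le2^B$. Let $Y,Y_1,\dots,Y_k$ be independent and identically distributed in $\mathcal S$, and let $Z$ be the sum of $N\ge1$ further independent copies. Then
$$d_{\rm TV}\big(Z\oplus kY,\ Z\oplus Y_1\oplus\dots\oplus Y_k\big)\le k\sqrt{B/N}.$$

### 6.2 Hard Inputs

Fix an $\varepsilon$-accurate scheme. We may assume $B\le2(q+m)$, since otherwise Theorem 3 holds. Fix a small $\eta>0$ and set
$$a=\lceil\eta q\rceil,\qquad Q=2^a,\qquad M=\lfloor m/a\rfloor-4 .$$
Let $D=M-1$ in the randomized case and $D=0$ in the deterministic case. Put
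$$P=\lfloor q/a\rfloor-4-D,\qquad b=\lfloor n/Q^{M+D+3}\rfloor,$$
$$w_*=\lceil2(q+m)/a\rceil+1,\qquad T=(w_*+2)(P+D),\qquad G=T(D+1).$$

A *constant* is a quantity that stays bounded as $n\to\infty$ with $\eta$ fixed. Thus $M,D,P,T,G$ are constants, while $Q=n^{\Omega(1)}$. For small $\eta$ and large $n$ we have $M\ge2$, $P\ge1$, $b\ge1$ and $Q^T\le2^R$. From $n\le2bQ^{M+D+3}$ and $\varepsilon\le Q^{-(P+D+4)}$ we get
$$n\varepsilon\le2bQ^{M-P-1}.\tag{2}$$

A *generator* is a pair $\gamma=(u,i)$ with $1\le u\le T$ and $0\le i\le D$. It stands for a block of $bQ^{2i}$ workers who all hold $Q^u$. Its *range* is $k_\gamma=Q^{M-i}$ and its *level* is $y(\gamma)=u+i$. It is *long* if $i=0$. At *stage* $t\le T$ we use the set $\Gamma_t$ of generators with $u\le t$.

For each generator, draw the following, independently given the seed:

- $Y_\gamma$, the sum of $bQ^{2i}$ independent encodings of $Q^u$;
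- $Y'_\gamma$, the sum of equally many independent encodings of $0$;
- $Z_\gamma$, the sum of $Qk_\gamma^2$ independent copies of $Y_\gamma$ and $Qk_\gamma^2$ independent copies of $Y'_\gamma$.

In the deterministic case $Z_\gamma$ is omitted. For integer vectors $0\le c\le h$ indexed by $\Gamma_t$, let
$$\sigma_t(c;h)=\bigoplus_{\gamma\in\Gamma_t}\big(Z_\gamma\oplus c_\gamma Y_\gamma\oplus(h_\gamma-c_\gamma)Y'_\gamma\big).$$

When $h=k$, each generator contributes at most $3n/Q$ encodings. The total is therefore at most $n$, and it does not depend on $c$. Let $Z_t^0$ be a sum of fresh encodings of zero that brings the total to $n$, and put
$$F_t(c)=n\,\psi\big(\sigma_t(c;k)\oplus Z^0_t\big).$$
The inputs represented here have maximum at most $Q^t$. Their sum is $\beta_t+\lambda(c)$, where $\beta_t$ does not depend on $c$ and
$$\lambda(c)=bQ^M\sum_\gamma Q^{y(\gamma)}\,\frac{c_\gamma}{k_\gamma}.\tag{3}$$

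**Lemma 5.** There is a constant $A$ such that, for large $n$, some outcome of the seed and the coins has the following property. For every $t\le T$, all but a fraction $4^{-G}/3$ of the integer points $0\le c\le k$ satisfy
$$|F_t(c)-\beta_t-\lambda(c)|\le An\varepsilon Q^t.\tag{4}$$

We fix such an outcome. The rest of the argument is deterministic.

### 6.3 Collisions

From now on $h_\gamma=\lfloor k_\gamma/(16G)\rfloor$. A *collision* at stage $t$ is a difference $c'-c$ of integer points $0\le c,c'\le h$ with $\sigma_t(c;h)=\sigma_t(c';h)$. Let $V_t$ be the real span of these collisions. Extending vectors by zeros, we have
$$V_1\subseteq V_2\subseteq\dots\subseteq V_T\subseteq\mathbb R^{\Gamma_T}.$$
We use the Euclidean norm $\|v\|^2=\sum_\gamma(v_\gamma/k_\gamma)^2$ and the constant $C_0=32(G+1)A+G$.

**Definition 2 (Free and sharp entries).** A *list* at stage $t$ is a sequence of distinct generators from $\Gamma_t$. For an entry $\gamma$, consider the vectors $v\in V_t$ supported on $\gamma$ and its predecessors. The entry is *free* if all of them have $v_\gamma=0$. It is *sharp* if all of them have $|v_\gamma|/k_\gamma\le C_0\|v\|/Q$.

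Every free entry is sharp. Accuracy supplies further sharp entries.

**Lemma 6.** An entry is sharp at stage $t$ if its level is at least $t-P$ and exceeds the levels of all its predecessors.

Both kinds of entry force the scheme to have many states.

**Lemma 7.** For large $n$, every list with $S$ sharp entries at some stage satisfies
$$\frac Ba\ \ge\ S+\sum_{(u,i)\text{ free}}(M-i-1)-1 .$$

The last lemma finds a stage at which the two costs are incurred together.

**Lemma 8.** For large $n$, there are a stage $t$, integers $K\ge1$ and $0\le j\le D$, and a list at stage $t$ that has

1. at least $P+D+(P+j)/K$ sharp entries;
2. $K+1$ free long entries;
3. the free entry $(t,j+1)$, if $j<D$.

## 7 Cost of Removing the Norm Round

With the maximum as its global norm, linear dithering has width $\log(2ns+1)$ and error bound $\varepsilon=1/(2s\sqrt n)$.

**Corollary 9.** Let $1\le s\le\sqrt n/2$, and let $R$ be as in (1). The least width of a randomized one-round scheme with $\varepsilon=1/(2s\sqrt n)$ is $(2+o(1))\log(2ns)$.

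The class $\mathcal U^{n,1}(\theta)$ of [1] requires variance at most $\frac\theta n\sum_ix_i^2\le\theta X^2$. By Theorem 3, a one-round scheme in this class with $\theta=O(1/n)$ needs $(2-o(1))\log n$ bits.

**Gradient vectors.** Consider a format with one fixed-width field per coordinate and a shared header, such as a block exponent. Suppose each header–field pair is merged and decoded on its own, as in Definition 1, with error at most $\varepsilon$ times the largest gradient entry. Gradients supported on one coordinate then give a scalar scheme. The lower bound therefore applies to every field when the header has $o(\log n)$ bits. Applying Theorem 2 to each coordinate attains it.

**Limitations.** The bounds are asymptotic, and we report no experiments. They do not cover joint coding of many coordinates, encoders that depend on a worker's identity, or side information about the scale. They also do not cover non-associative reductions, which include the exponential dithering of [1]. Our randomized scheme has superpolynomially small bias but is not shown to be exactly unbiased. For exactly unbiased schemes we prove only the lower bound.

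## 8 Conclusion

For elementwise associative reduction with a common encoder, we determined the optimal one-round width to leading order in the regime (1). Binned accumulation is optimal without randomness. Randomness replaces the $\log n$ carry bits of each bin by $\min\{q,\frac12\log n\}$, and no further leading-order saving is possible. For $s\le\sqrt n/2$, the norm round of Global-QSGD halves the width that such a scheme would otherwise need.

## A Proofs

### A.1 Proof of Lemma 1

Only inputs with $|x_i|<\tau_j$ are rounded with bias, which gives the bound on the mean. The roundings are independent across workers, and each has variance at most $\min\{\Delta_j^2,X\Delta_j\}$. If $H=\sqrt n$, the total is at most $n\Delta_j^2=n^2\tau_j^2$. If $H=1/\varepsilon_0$, it is at most $nX\Delta_j=n^2\tau_j\varepsilon_0X$. ∎

### A.2 Proof of Theorem 2

The width is $(K+1)\log\kappa+O(\log R)$. Since $K$ is bounded and $\log\kappa\le m+q/K+O(\log q)$, the width bound follows.

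If $X=0$, the output is zero. Otherwise let $J$ be the final top index, so that $\tau_J\le X<\tau_{J+1}$. For $J-K\le j\le J$, the final counter is $\sum_i\delta_j(x_i)$ modulo $\kappa$. Let $\hat x_0$ be the output computed from the unreduced integer sums, without bias correction. Since $\rho_{J+1}(x_i)=0$ for all $i$, telescoping gives
$$\hat x_0=\frac1n\sum_i\rho_{J-K}(x_i).$$
Note also that $\tau_{J-K}\le\varepsilon_0X$.

*Truncated digits.* Here $|\delta_j|<2^W$, so no counter wraps around. The error is at most $\tau_{J-K}\le\varepsilon X$.

*Centered digits.* By Lemma 1, $\hat x_0$ has root-mean-square error at most $\sqrt2\,\varepsilon_0X$. Each worker is the only volunteer with probability $\pi/n$. The correction therefore has mean
$$\frac1n\sum_{i:\,|x_i|<\tau_{J-K}}x_i,$$
which cancels the bias of $\hat x_0$. Its magnitude is at most $2e\tau_{J-K}\le2e\varepsilon_0X$.

It remains to bound the effect of wraparound. Fix $j\in[J-K,J]$ and put $z=n\tau_{j+1}=H2^W\Delta_j$. We have $\tau_{j+1}\ge\varepsilon_0\tau_{J+1}>\varepsilon_0X$. By Lemma 1, both $E_j$ and $E_{j+1}$ have mean at most $z$ in absolute value and variance at most $z^2$. Their centered summands are bounded by $\Delta_{j+1}\le z$. By Bernstein's inequality, each of them exceeds $(q^2+1)z$ in absolute value with probability at most
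$$2\exp\Big(-\frac{q^4}{2+2q^2/3}\Big)\le2e^{-q^2}\qquad(q^2\ge6).$$
Outside these events,
$$\Big|\sum_i\delta_j(x_i)\Big|=\frac{|E_j-E_{j+1}|}{\Delta_j}\le2(q^2+1)H2^W<\frac\kappa2 .$$
So some counter wraps with probability at most $4(K+1)e^{-q^2}$.

We always have $|\delta_j|\le1+2^W$ and $\Delta_j\le nX$ for $j\le J$. Wraparound thus changes the output by at most $2^{O(q)}X$, and it contributes $e^{-\Omega(q^2)}X$ to both the bias and the root-mean-square error. Since $(\sqrt2+2e)\varepsilon_0\le7\varepsilon/8$, the scheme is $\varepsilon$-accurate for large $n$. ∎

### A.3 Proof of Lemma 4

The variable $Z\oplus Y$ is a symmetric function of $N+1$ independent, identically distributed summands. By independence, the mutual informations of the individual summands with $Z\oplus Y$ add up to at most its entropy. Hence $I(Y;Z\oplus Y)\le B/(N+1)$ bits.

Let $\nu_y$ be the law of $Z\oplus y$, and let $\nu$ be the law of $Z\oplus Y$. Pinsker's and Jensen's inequalities give
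$$\mathbb E\,d_{\rm TV}(\nu_Y,\nu)\le\sqrt{B/N}.$$

Fix $y$, and for $0\le j\le k$ consider $Z\oplus jy\oplus Y_{j+1}\oplus\dots\oplus Y_k$. The terms with indices $j$ and $j-1$ arise from $Z\oplus y$ and $Z\oplus Y_j$ by adding the same independent element. Their laws are therefore within $d_{\rm TV}(\nu_y,\nu)$ of each other. Sum over $j$ and average over $y$. ∎

### A.4 Proof of Lemma 5

In the deterministic case, (4) holds everywhere with $A=1$.

In the randomized case, fix $t$ and $c$ and condition on the seed. For each $\gamma$, apply Lemma 4 with $N=Qk_\gamma^2$ twice: once to $c_\gamma Y_\gamma$ and once to $(k_\gamma-c_\gamma)Y'_\gamma$, each with its own half of $Z_\gamma$ as background. These parts are independent. So $\sigma_t(c;k)\oplus Z_t^0$ is within total variation $2G\sqrt{B/Q}$ of the final state of an actual run. That run has $n$ inputs, with sum $\beta_t+\lambda(c)$ and maximum at most $Q^t$.

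Now average over the seed and apply Markov's inequality to the squared error. This shows that (4) fails with probability at most $A^{-2}+2G\sqrt{B/Q}$.

Put $\delta=4^{-G}/3$ and $A=\sqrt{2T/\delta}$. Since $B/Q\to0$, the expected sum over $t\le T$ of the fractions of failing points is at most $\delta$ for large $n$. Some outcome attains this bound. ∎

### A.5 Proof of Lemma 6

We first show that collisions can be translated. Let $v=c'-c$ be a collision, and let $z$ be an integer point with $h\le z\le k-h$. Then
$$\sigma_t(z;k)=\sigma_t(c;h)\oplus\bigoplus_{\gamma\in\Gamma_t}\big((z_\gamma-c_\gamma)Y_\gamma\oplus(k_\gamma-h_\gamma-z_\gamma+c_\gamma)Y'_\gamma\big),$$
and all multiplicities are nonnegative. Replacing $\sigma_t(c;h)$ by the equal element $\sigma_t(c';h)$ turns the right side into $\sigma_t(z+v;k)$. Thus
$$F_t(z)=F_t(z+v).\tag{5}$$

Call an integer point $z$ *central* if $3k/8\le z\le5k/8$. Central points form at least a fraction $4^{-G}$ of the box $0\le z\le k$. Suppose that $w$ is an integer vector such that, for every central $z$, the point $z+w$ is in the box and $F_t(z+w)=F_t(z)$. By Lemma 5, there is a central $z$ for which both $z$ and $z+w$ satisfy (4). Subtracting gives
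$$|\lambda(w)|\le2An\varepsilon Q^t.\tag{6}$$
By (5), this holds for every collision $w$.

Now take $v\in V_t$ with $\|v\|\le1/8$. The set of collisions is closed under negation, so we can write $v=\sum_{l=1}^{g}\theta_lv_l$ with collisions $v_l$, coefficients $\theta_l\ge0$ and $g\le G$. Let $w=\sum_l\lfloor\theta_l\rfloor v_l$.

We walk from $0$ to $w$ as follows. Let $\alpha$ increase from $0$ to $1$, and add $v_l$ each time $\alpha\theta_l$ reaches a positive integer, breaking ties arbitrarily. In coordinate $\gamma$, every point of this walk is within $Gh_\gamma\le k_\gamma/16$ of $\alpha v_\gamma$, and $|v_\gamma|\le k_\gamma/8$. Translated to start at a central point, the walk stays between $3k/16$ and $13k/16$. So (5) applies at each step, and $w$ satisfies (6).

The remainder $v-w$ is a combination of at most $G$ collisions with coefficients in $[0,1)$. Hence $|\lambda(v)|\le2(G+1)An\varepsilon Q^t$. By scaling and (2),
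$$|\lambda(v)|\le32(G+1)A\,bQ^{M+t-P-1}\|v\|\qquad\text{for all }v\in V_t .$$

Finally, let $v\in V_t$ be supported on a generator $\gamma$ of level $y\ge t-P$ and on generators of smaller level. By (3),
$$bQ^{M+y}\frac{|v_\gamma|}{k_\gamma}\le|\lambda(v)|+GbQ^{M+y-1}\|v\|\le C_0\,bQ^{M+y-1}\|v\|.$$
This is the required inequality. ∎

### A.6 Proof of Lemma 7

Let $t$ be the stage. Extend the list to an ordering of $\Gamma_t$, which does not affect its original entries. Let $L=V_t\cap\mathbb Z^{\Gamma_t}$, and let $\det L$ be its covolume in $V_t$ for the norm $\|\cdot\|$. The zero lattice has covolume one.

Collisions have norm at most one and span $V_t$. The Voronoi cell of $L$ therefore has radius at most $G/2$. Comparing volumes shows that the unit ball contains at most $(G+2)^G/\det L$ points of $L$. Every fibre of $c\mapsto\sigma_t(c;h)$ lies in a translate of this set of points. The domain of this map has at least $(16G)^{-G}\prod_\gamma k_\gamma$ points. Hence
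$$2^B\ \ge\ \big(16G(G+2)\big)^{-G}\,\det L\prod_{\gamma\in\Gamma_t}k_\gamma.\tag{7}$$

Let $L_l$ be the sublattice of $L$ supported on the first $l$ entries, and let $\gamma$ be entry $l$. We bound its factor $k_\gamma\det L_l/\det L_{l-1}$ in (7).

If $\gamma=(u,i)$ is free, then $L_l=L_{l-1}$, and the factor is $k_\gamma=Q^{M-i}$.

Otherwise, since $V_t$ is a rational subspace, $L_l=L_{l-1}+\mathbb Zv$ for some $v$ whose coordinate $v_\gamma$ is a nonzero integer. Let $v^\perp$ be the component of $v$ orthogonal to the span of $L_{l-1}$. Then $\det L_l/\det L_{l-1}=\|v^\perp\|$. The vector $v^\perp$ lies in $V_t$, is supported on the first $l$ entries, and has $v^\perp_\gamma=v_\gamma$. Thus the factor $k_\gamma\|v^\perp\|$ is at least $1$, and it is at least $Q/C_0$ if $\gamma$ is sharp.

Take logarithms to base $Q$ in (7). Each sharp entry contributes $1$, and each free entry contributes a further $M-i-1\ge0$. The constants cost $O(1/a)$ in total, which is less than one for large $n$. ∎

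### A.7 Proof of Lemma 8

**Choice of the stage.** Call a list *admissible* at stage $t$ if all its levels are at most $t-P$ and all its free entries are long. Let $w(t)$ be the largest number of sharp entries in an admissible list. Lemma 7 gives $0\le w(t)\le B/a+1\le w_*$.

Start at $t=P$. Whenever some $t'\in(t,t+P+D]$ has $w(t')>w(t)$, move to $t'$. There are at most $w_*$ moves. We stop at a stage $t$ with $P\le t\le T-P-D$ and
$$w(t')\le w(t)\qquad\text{for }t\le t'\le t+P+D.\tag{8}$$

Identify each generator with its coordinate vector, and let $U$ be the span of $(1,0),\dots,(t,0)$. For $t'\ge t$ put
$$r(t')=\dim U-\dim(U\cap V_{t'}).$$
This function is nonincreasing. We use the following fact.

> **(∗)** If $t\le t_1\le t_2$ and $r(t_1)=r(t_2)$, then $V_{t_1}$ and $V_{t_2}$ have the same intersection with $U+V_t$.

To see this, let $v=v'+v''\in V_{t_2}$ with $v'\in U$ and $v''\in V_t$. Then $v'\in U\cap V_{t_2}=U\cap V_{t_1}$, so $v\in V_{t_1}$. In particular, a list from $\Gamma_t$ whose entries lie in $U+V_t$ has the same free and sharp entries at stages $t_1$ and $t_2$.

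**The rank drops immediately.** Let $\mathcal L$ be an admissible list at stage $t$ with $w(t)$ sharp entries. Its free entries are long. Each other entry is a linear combination of its predecessors modulo $V_t$. By induction, all its entries lie in $U+V_t$.

Suppose $r(t+1)=r(t)$. By (∗), $\mathcal L$ is admissible at stage $t+1$ with the same sharp entries. Append the long generator $(t+1-P,0)$. The list remains admissible, and the new entry is sharp by Lemma 6. This contradicts (8). So, with $K=r(t)-1$, we have $r(t+1)\le K$.

**A long interval without a drop.** Let $j\in\{0,\dots,D\}$ be the largest integer such that $(t,1),\dots,(t,j)$ all lie in $U+V_t$. Consider the list
$$\mathcal C=\big((1,0),\dots,(t,0),(t,1),\dots,(t,j)\big).$$
Its entry in position $y$ has level $y$, and all its entries lie in $U+V_t$.

Let $t<t'\le t+P+j$. The generator $(t,j)$ has level at least $t'-P$. By Lemma 6 it is sharp at stage $t'$ as a one-entry list. Since $C_0<Q$ for large $n$, it does not belong to $V_{t'}$. It does belong to $U+V_t$, so $r(t')\ge1$.

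On these $P+j\ge1$ stages, $r$ is therefore nonincreasing with values in $\{1,\dots,K\}$. In particular $K\ge1$, and $r$ is constant on an interval $[t_1,t_2]$ that contains at least $(P+j)/K$ of them.

For each $t'\in[t_1,t_2]$, the entry of $\mathcal C$ in position $t'-P$ is sharp at stage $t'$ by Lemma 6. By (∗), it is still sharp at stage $t_2$. Moreover, the first $t_2-P$ entries of $\mathcal C$ form an admissible list at stage $t_2$. Indeed, any entry that is not long lies in $U+V_t$ and comes after all the generators of $U$, so it is not free. Together with (8), this gives
$$w(t)\ge w(t_2)\ge(P+j)/K.\tag{9}$$

**The final list.** At stage $t$, list first $\mathcal L$, then the remaining long generators of $\Gamma_t$ in increasing order, and then $(t,1),\dots,(t,D)$.

The $w(t)$ sharp entries of $\mathcal L$ remain sharp. The last $P+D$ entries have levels $t-P+1,\dots,t+D$, and they are sharp by Lemma 6. With (9), this proves item 1.

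The first two groups span the same space as $U$ modulo $V_t$. They therefore contain exactly $r(t)=K+1$ free entries, and all of these are long. This proves item 2.

If $j<D$, all predecessors of $(t,j+1)$ lie in $U+V_t$, while $(t,j+1)$ does not. It is therefore free, which proves item 3. ∎

### A.8 Proof of Theorem 3

Apply Lemma 7 to the list of Lemma 8. If $j<D$, the free entry $(t,j+1)$ contributes $M-j-2\ge D-j-1$ to the sum over free entries. If $j=D$, then $D-j-1$ is negative. In both cases,
$$\frac Ba\ \ge\ P+D+\frac{P+j}K+(K+1)(M-1)+(D-j)-2 .$$
Since $D-j\ge(D-j)/K$, it follows that
$$\frac Ba\ \ge\ (K+1)\Big(M-1+\frac{P+D}K\Big)-2 .$$
Now $a(M-1)\ge m-6a$ and $a(P+D)\ge q-5a$. Using $m=\Theta(q)$ and $a=\lceil\eta q\rceil$, we obtain
$$B\ \ge\ (1-O(\eta))\,(K+1)\Big(m+\frac qK\Big)-2a\ \ge\ (1-O(\eta))\,\Phi$$
for all large $n$. The implied constant does not depend on $\eta$, and $\eta>0$ can be taken arbitrarily small. ∎

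### A.9 Proof of Corollary 9

Here $q=\log(2s\sqrt n)$ and $m=\frac12\log n$, so $q+m=\log(2ns)$ and $q\le2m$. For $K\ge2$,
$$(K+1)\Big(m+\frac qK\Big)-2(q+m)=(K-1)\Big(m-\frac qK\Big)\ge0 .$$
Thus $\Phi=2\log(2ns)$, and Theorems 2 and 3 give the claim. ∎
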